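\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\htil}{\tilde{h}}
\newcommand{\Repair}{\ensuremath{\mathtt{Repair}}}
\newcommand{\Relax}{\ensuremath{\mathtt{Relax}}}
\newcommand{\Build}{\ensuremath{\mathtt{Build}}}
\newcommand{\Update}{\ensuremath{\mathtt{Update}}}
\newcommand{\Resample}{\ensuremath{\mathtt{Resample}}}
\newcommand{\algbox}[1]{\par\medskip\noindent
  \fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}\par\medskip}

\title{Spectral Sparsifiers of Optimal Size\\ in Polylogarithmic Worst-Case Update Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

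\begin{document}
\maketitle

\begin{abstract}
We show that a $(1\pm\eps)$-spectral sparsifier with $O(n/\eps^{2})$ edges can be maintained while edges are inserted into and deleted from an $n$-vertex graph. For weights in $[1,W]$, every update takes time $(\log(nW)/\eps)^{O(1)}$ in the worst case, including the time to list the changes to the sparsifier. The algorithm is randomized. With high probability it succeeds throughout any polynomially long sequence of updates that starts from the empty graph, even if the updates are chosen by an adversary who sees all past random choices.

The main tool is a deterministic local procedure that repairs any sparsifier of a low-degree graph after some vertices have been damaged. It increases the error by only a constant factor, apart from a small additive term that can be removed on expanders.
\end{abstract}

\section{Introduction}

A sparsifier of a graph is a graph with few edges that can stand in for it. Bencz\'ur and Karger~\cite{BK} required the two graphs to agree approximately on all cuts. Spielman and Teng~\cite{ST} required them to agree on the whole Laplacian quadratic form, which for $G=(V,E,w)$ is
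\[
x^{T}L_{G}x=\sum_{uv\in E}w_{uv}(x_{u}-x_{v})^{2}.
\]
We call $H$ an \emph{$\eps$-sparsifier} of $G$ if it is a reweighted subgraph of $G$ and
\[
(1-\eps)\,x^{T}L_{G}x\le x^{T}L_{H}x\le(1+\eps)\,x^{T}L_{G}x
\qquad\text{for all }x\in\mathbb{R}^{V}.
\]
The main theorem of~\cite{ST} produces an $\eps$-sparsifier with $\eps^{-2}n\log^{O(1)}n$ edges, spending polylogarithmic time per edge of $G$.

We strengthen this theorem in two ways at once. The sparsifier has $O(n/\eps^{2})$ edges, and the bound on the time per edge holds for each individual insertion or deletion in a changing graph.

\begin{theorem}[Main]\label{thm:main}
Let $\eps\in(0,1)$ and $W\ge1$. Let $G$ be a simple graph on $n$ vertices that starts with no edges and undergoes $n^{O(1)}$ updates. Each update deletes an edge or inserts an edge with weight in $[1,W]$, and may depend on all random choices made before it. There is a randomized algorithm that maintains a graph $H$ so that, with high probability, after every update
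\begin{itemize}
\item[(M.1)] $H$ is an $\eps$-sparsifier of $G$,
\item[(M.2)] $H$ has $O(n/\eps^{2})$ edges, and
\item[(M.3)] the update has been processed, and the changes to $H$ have been listed, in time $(\log(nW)/\eps)^{O(1)}$.
\end{itemize}
\end{theorem}

For $\eps>n^{-1/2}$ the size in (M.2) is optimal up to a constant factor, even for static cut sparsifiers~\cite{ACK}. We count arithmetic operations on real numbers at unit cost. The exponent in (M.3) is large, and we have not tried to reduce it.

\section{The Wider Context}

Spielman and Srivastava~\cite{SS} reduced the size of static sparsifiers to $O(n\log n/\eps^{2})$, and Batson, Spielman and Srivastava~\cite{BSS} reduced it to $O(n/\eps^{2})$. Lee and Sun~\cite{LS} reached this size in time $m\cdot\poly(\log n/\eps)$. Faster constructions are due to Jambulapati, Reis and Tian~\cite{JRT} and to Vaughn~\cite{Vau}. For polynomially bounded weights, inserting the edges one at a time in Theorem~\ref{thm:main} gives a bound of the same form. We use a static construction as a subroutine, and we do not improve the static running times.

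Abraham, Durfee, Koutis, Krinninger and Peng~\cite{ADK} gave the first fully dynamic spectral sparsifier. It has $n\cdot\poly(\log n/\eps)$ edges and amortized update time $\poly(\log n/\eps)$, provided that the updates are fixed in advance. Bernstein et al.~\cite{BBP} used dynamic expander decompositions to handle adaptive updates, with a polylogarithmic approximation factor. The recent paper~\cite{ASR} obtains accuracy $1\pm\eps$ against adaptive updates, with nearly-linear size and polylogarithmic amortized update time. We know of no earlier algorithm with polylogarithmic update time that attains the size of~\cite{BSS}, even for constant $\eps$, amortized time and updates fixed in advance.

The usual tools for dynamic graphs lose factors of $\log n$ in accuracy, and one compensates by keeping more edges. At size $O(n/\eps^{2})$ no such loss is affordable. Our repair procedure moves all of these factors into the running time.

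\section{Outline}

Section~\ref{sec:background} fixes notation and states the results we import, and Section~\ref{sec:examples} shows why two simple repairs fail. Section~\ref{sec:repair} contains the main new idea, the repair procedure. Its error has an additive term, which the pruning lemma of Section~\ref{sec:prune} removes on expanders. Section~\ref{sec:sparse} combines the two to handle weighted graphs of nearly-linear size. Section~\ref{sec:dense} reduces arbitrary graphs to that case.

All of these algorithms accept only $O(\log n)$ batches of updates. Section~\ref{sec:single} converts them into an algorithm for single updates and proves Theorem~\ref{thm:main}.

\section{Background and Notation}\label{sec:background}

Logarithms are to base $2$. Products and powers of vectors are taken coordinatewise, and a vector used as a matrix is diagonal. For an edge $e=uv$ we write $\nabla_{e}x=x_{u}-x_{v}$. For real edge weights $c$, the symmetric matrix $L_{c}$ is defined by $x^{T}L_{c}x=\sum_{e}c_{e}(\nabla_{e}x)^{2}$. For positive semidefinite $M$ we write $\norm{x}_{M}=(x^{T}Mx)^{1/2}$. If $M$ is invertible, then $\norm{\rho}_{M^{-1}}=\max_{z\ne0}\rho^{T}z/\norm{z}_{M}$.

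The symbol $\cP$ stands for any quantity bounded by $(\log(nW)/\eps)^{O(1)}$. A \emph{batch} is a set of deletions followed by a set of insertions. A change of weight counts as a deletion and the insertion of a new edge. Throughout,
\[
B=\lceil2\log n\rceil+1
\]
bounds the number of batches. Each batch is processed with fresh randomness and may depend on everything that came before it. ``With high probability'' means with probability at least $1-n^{-c}$, for any constant $c$ fixed in advance.

\begin{theorem}[Static sparsifiers~\cite{LS,JRT}; see {\cite[Theorem 1]{Vau}}]\label{thm:static}
Given $\eps\in(0,1)$ and a graph with $O(n)$ vertices, $m$ edges and positive weights, one can find with high probability an $\eps$-sparsifier with $O(n/\eps^{2})$ edges in time $(m+n)\cdot\poly(\log n/\eps)$.
\end{theorem}

For a multigraph, we merge parallel edges first and give the resulting weight to one of the copies.

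For $\lambda\in(0,1]$, a \emph{$\lambda$-cluster} is an unweighted simple graph $Q$ together with integers $d_{u}\ge\max(1,\deg_{Q}u)$ of sum at most $n^{2}$, such that
\[
\min_{c\in\mathbb{R}}\sum_{u}d_{u}(x_{u}-c)^{2}\le\frac1\lambda\sum_{e\in Q}(\nabla_{e}x)^{2}
\qquad\text{for all }x.
\]

\begin{theorem}[Expander decomposition~\cite{SW}]\label{thm:decomp}
Given $\eta\in(0,1)$ and a simple graph with $m\le n^{2}/2$ edges, one can with high probability partition its non-isolated vertices in time $m\cdot\poly(\log n/\eta)$ so that at most $\eta m$ edges join different parts and every part induces a $\lambda$-cluster. Here $\lambda=\Omega(\eta^{2}/\log^{6}n)$, and $d_{u}$ is the degree of $u$ in the whole graph.
\end{theorem}

Saranurak and Wang state this with conductance $\Omega(\eta/\log^{3}m)$, and Cheeger's inequality gives the form above. When $m$ is small, we make the failure probability $n^{-c}$ by testing the spectral gaps with the power method and repeating up to $O(\log n)$ times.

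We also use the matrix Bernstein inequality~\cite{Tro}. If $X_{i}$ are independent symmetric $N\times N$ matrices with mean zero, $\norm{X_{i}}\le b$ and $\norm{\sum_{i}\mathbf{E}X_{i}^{2}}\le v$, then
\begin{equation}\label{eqn:bernstein}
\Pr\Big[\Big\|\sum_{i}X_{i}\Big\|\ge t\Big]\le2N\exp\Big(-\frac{t^{2}}{2v+2bt/3}\Big).
\end{equation}

\section{Two Examples}\label{sec:examples}

\subsection{Example 1: Deleting from Both Graphs}

Let $G$ be $d$-regular with unit weights. Suppose that its sparsifier $H$ keeps half of the edges at each vertex, with weight $2$. An adversary who deletes the $d/2$ kept edges at a vertex isolates it in $H$ but not in $G$. So some discarded edges have to return.

\subsection{Example 2: Restoring the Edges Near the Damage}

Let $Z$ be the set of ends of deleted edges, and give every surviving edge that meets $Z$ its original weight. In the graph above, let $Z$ consist of the $d/2$ neighbors that $u$ reaches by discarded edges. Then $u$ has lost no edge, but its weighted degree in the repaired graph is $3d/2$.

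So the edges at $u$ must be restored too, which may harm further vertices. We control this cascade by restoring edges fractionally, in such a way that each wave of corrections is at most half as large as the one that caused it.

\section{Repairing Sparsifiers}\label{sec:repair}

In this section, $Q$ is a loopless multigraph on a set $V$ of $N\ge2$ vertices. It has at most $\Delta$ edges at each vertex and weights $w_{e}\in(0,1]$. We are given $\eps,\gamma\in(0,1)$ and the weights $h\ge0$ of an arbitrary $\eps$-sparsifier of $Q$. A set $Z$ of damaged vertices starts empty and grows in at most $B$ batches. We put $U=V\setminus Z$ and
\[
\cN(x)=\sum_{e\subseteq U}w_{e}(\nabla_{e}x)^{2}+\gamma\sum_{u\in U}x_{u}^{2}.
\]

\begin{theorem}[\Repair]\label{thm:repair}
A deterministic algorithm with preprocessing time $O(N\Delta)$ maintains weights $\htil$, initially equal to $h$, such that after every batch
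\begin{itemize}
\item[(R.1)] $\htil_{e}$ lies between $w_{e}$ and $h_{e}$, and equals $w_{e}$ if $e$ meets $Z$, and
\item[(R.2)] $\big|\sum_{e}(\htil_{e}-w_{e})(\nabla_{e}x)^{2}\big|\le60\,\eps\,\cN(x)$ for all $x\in\mathbb{R}^{V}$.
\end{itemize}
A batch of $k$ vertices takes time $k\cdot\poly\big(B\Delta\log N/(\eps\gamma)\big)$.
\end{theorem}

Neither side of (R.2) involves the edges that meet $Z$, so any of them may be deleted.

\subsection{A Pair of Equations}

Set
\[
A=L_{w}+\gamma I,\qquad\Xi=L_{h}-L_{w},\qquad\theta=40\eps,\qquad\delta=\frac{\eps\gamma^{2}}{10\Delta}.
\]
Then $-\eps A\preceq\Xi\preceq\eps A$. The weighted degrees under $h$ are at most $2\Delta$, so
\begin{equation}\label{eqn:rowsum}
\sum_{e\ni u}|h_{e}-w_{e}|\le3\Delta\qquad\text{for all }u.
\end{equation}
For $y\in\mathbb{R}^{V}$, let $\mu_{y}$ be its energy density,
\[
\mu_{y}(u)=\frac12\sum_{e\ni u}w_{e}(\nabla_{e}y)^{2}+\gamma y_{u}^{2},
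\qquad\text{so that}\qquad\sum_{u}\mu_{y}(u)=\norm{y}_{A}^{2}.
\]
The algorithm keeps an approximate solution $(f,y)$ of
\begin{align}
(A+\mu_{y})f&=\gamma\mathbf{1}\ \text{ on }U,\qquad f=0\ \text{ on }Z,\label{eqn:f}\\
Ay&=\Xi f^{2}/\theta\ \text{ on }V.\label{eqn:y}
\end{align}
We say that one of these equations holds \emph{with error $\delta'$} if its two sides differ by at most $\delta'$ in every coordinate. The condition $f=0$ on $Z$ is always exact. The repaired weights are
\begin{equation}\label{eqn:weights}
\htil_{e}=w_{e}+\min(1,f_{u}^{2}f_{v}^{2})\,(h_{e}-w_{e})\qquad\text{for }e=uv.
\end{equation}
When $Z$ is empty, $f=\mathbf{1}$ and $y=0$ is an exact solution, and this is the initial state.

The vector $f$ is a cutoff: we use the sparsifier where $f$ is $1$ and the original weights where $f$ is $0$. The vector $y$ measures the imbalance that the cutoff creates, as at the vertex $u$ of Example~2. Equation~\eqref{eqn:f} then lowers $f$ wherever $y$ has high energy.

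The analysis starts from a classical identity, the ground state representation (see, for example,~\cite{FS}). For all real edge weights $c$ and vectors $g,x$,
\begin{equation}\label{eqn:ground}
\sum_{e=uv}c_{e}\,g_{u}g_{v}(\nabla_{e}x)^{2}=(gx)^{T}L_{c}(gx)-(gx^{2})^{T}L_{c}\,g.
\end{equation}
It follows by summing
$g_{u}g_{v}(x_{u}-x_{v})^{2}=(g_{u}x_{u}-g_{v}x_{v})^{2}-(g_{u}-g_{v})(g_{u}x_{u}^{2}-g_{v}x_{v}^{2})$
over the edges.

\begin{lemma}\label{lem:mult}
If \eqref{eqn:f} holds with error $\delta$, then $0\le f\le1+\delta/\gamma\le1.1$, and for all $x$,
\[
\norm{fx}_{A+\mu_{y}}^{2}\le1.21\,\cN(x)\le1.21\norm{x}_{A}^{2}.
\]
\end{lemma}

\begin{proof}
A negative minimum of $f$ would lie in $U$ and make $(A+\mu_{y})f$ negative there, which is impossible as $\delta<\gamma$. A positive maximum lies at some $u\in U$ with $(L_{w}f)(u)\ge0$, so $\gamma f_{u}\le\gamma+\delta$. By \eqref{eqn:ground},
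\[
\norm{fx}_{A+\mu_{y}}^{2}=\sum_{e=uv}w_{e}f_{u}f_{v}(\nabla_{e}x)^{2}+\sum_{u}f_{u}x_{u}^{2}\,\big((A+\mu_{y})f\big)(u).
\]
The terms that involve $Z$ vanish. In the others, $f\le1.1$ and $(A+\mu_{y})f\le1.1\gamma$.
\end{proof}

\begin{lemma}[Accuracy]\label{lem:accuracy}
If \eqref{eqn:f} and \eqref{eqn:y} hold with error $\delta$, then the weights \eqref{eqn:weights} satisfy (R.1) and (R.2).
\end{lemma}

\begin{proof}
Property (R.1) is immediate. Let $z=fx$. Identity \eqref{eqn:ground}, with $c=h-w$ and $g=f^{2}$, gives
\begin{equation}\label{eqn:split}
\sum_{e=uv}(h_{e}-w_{e})f_{u}^{2}f_{v}^{2}(\nabla_{e}x)^{2}=(fz)^{T}\Xi(fz)-(z^{2})^{T}\Xi f^{2}.
\end{equation}
By two applications of Lemma~\ref{lem:mult}, the first term has absolute value at most $\eps\norm{fz}_{A}^{2}\le1.5\,\eps\,\cN(x)$.

For the second term, the Cauchy--Schwarz inequality gives
\begin{align*}
|(z^{2})^{T}Ay|
&=\Big|\sum_{e=uv}w_{e}(\nabla_{e}z)(z_{u}+z_{v})(\nabla_{e}y)+\gamma\sum_{u}z_{u}^{2}y_{u}\Big|\\
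&\le\norm{z}_{A}\Big(\sum_{e=uv}2w_{e}(z_{u}^{2}+z_{v}^{2})(\nabla_{e}y)^{2}+\gamma\sum_{u}z_{u}^{2}y_{u}^{2}\Big)^{1/2}\\
&\le2\norm{z}_{A}\norm{z}_{\mu_{y}}\le\norm{z}_{A+\mu_{y}}^{2}.
\end{align*}
Also $\delta\sum_{u}z_{u}^{2}\le0.1\norm{z}_{A}^{2}$. So \eqref{eqn:y} and Lemma~\ref{lem:mult} yield
\[
|(z^{2})^{T}\Xi f^{2}|\le1.1\,\theta\norm{z}_{A+\mu_{y}}^{2}\le54\,\eps\,\cN(x).
\]

Finally, the minimum in \eqref{eqn:weights} changes $f_{u}^{2}f_{v}^{2}$ only on edges inside $U$, and by at most $(1+\delta/\gamma)^{4}-1\le5\delta/\gamma$. By \eqref{eqn:rowsum}, it changes the left side of \eqref{eqn:split} by at most $(30\Delta\delta/\gamma)\sum_{u\in U}x_{u}^{2}\le3\eps\,\cN(x)$.
\end{proof}

\subsection{Solving the Equations Locally}

We solve linear systems by coordinate descent with a threshold $\tau$, in the manner of the push procedure of~\cite{ACL}. Choose $\tau\in(0,1)$ so that
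\[
B\,i_{*}\,\tau\le\delta,\qquad\text{where }i_{*}=\big\lceil\log(17\Delta\sqrt N/\tau)\big\rceil.
\]
As $i_{*}$ is logarithmic in $1/\tau$, this is possible with $1/\tau=\poly(B\Delta\log N/\delta)$.

\algbox{
$z=\Relax(M,\rho)$, where $M$ is positive definite.
\begin{enumerate}
\item Set $z=0$.
\item While some $u$ has $|(\rho-Mz)(u)|>\tau$, add $(\rho-Mz)(u)/M_{uu}$ to $z_{u}$.
\end{enumerate}
}

\begin{lemma}[\Relax]\label{lem:relax}
\Relax\ makes at most $\tau^{-2}\norm{\rho}_{M^{-1}}^{2}\max_{u}M_{uu}$ steps. Its output satisfies $\norm{\rho-Mz}_{\infty}\le\tau$ and $\norm{z}_{M}\le2\norm{\rho}_{M^{-1}}$.
\end{lemma}

\begin{proof}
The quantity $\norm{z-M^{-1}\rho}_{M}^{2}$ starts at $\norm{\rho}_{M^{-1}}^{2}$. A step at $u$ lowers it by $(\rho-Mz)(u)^{2}/M_{uu}>\tau^{2}/M_{uu}$. This bounds the number of steps, and the triangle inequality bounds $\norm{z}_{M}$.
\end{proof}

Our matrices have at most $\Delta$ off-diagonal entries per row. If we keep a queue of the coordinates above the threshold, \Relax\ needs $O(\Delta)$ dictionary operations per step, after reading the non-zero entries of $\rho$.

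In the procedure below, $(f_{0},y_{0})$ is the state before the batch and $\mu_{i}$ means $\mu_{y_{i}}$. The matrix $M_{i}$ is the principal submatrix of $A+\mu_{i}$ on the new set $U$. Right-hand sides for $M_{i}$ are restricted to $U$, and solutions are extended by zero. Only the coordinates that change are ever written.

\algbox{
$\Repair(S)$, where $S$ is the set of newly damaged vertices.
\begin{enumerate}
\item Add $S$ to $Z$. Set $g=f_{0}\mathbf{1}_{S}$ and $f_{1}=f_{0}-g+\Relax(M_{0},Ag)$.
\item For $i=1,2,\dots$
\begin{enumerate}
\item Set $y_{i}=y_{i-1}+\Relax\big(A,\ \Xi(f_{i}^{2}-f_{i-1}^{2})/\theta\big)$.
\item If $y_{i}=y_{i-1}$, make $(f_{i},y_{i})$ the new state, update \eqref{eqn:weights}, and stop.
\item Set $f_{i+1}=f_{i}+\Relax\big(M_{i},\ (\mu_{i-1}-\mu_{i})f_{i}\big)$.
\end{enumerate}
\end{enumerate}
}

Each call to \Relax\ cancels only the latest change to an equation. Errors left by earlier calls are never revisited. This keeps the work local, and it is the reason for limiting the number of batches.

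\begin{lemma}[Contraction]\label{lem:contract}
Suppose that before batch $b\le B$, both equations hold with error $(b-1)i_{*}\tau$. Then \Repair\ stops with $i\le i_{*}$, and both equations hold with error $b\,i_{*}\tau$ in the new state. Until it stops,
\[
s_{i}:=\norm{f_{i}-f_{i-1}}_{A}\le12\cdot2^{-i}\sqrt{\Delta|S|}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:relax}, the vectors $(A+\mu_{0})f_{1}$ and $(A+\mu_{0})f_{0}$ differ by at most $\tau$ in each coordinate of $U$. So do $(A+\mu_{i})f_{i+1}$ and $(A+\mu_{i-1})f_{i}$. Likewise, $Ay_{i}-\Xi f_{i}^{2}/\theta$ and $Ay_{i-1}-\Xi f_{i-1}^{2}/\theta$ differ by at most $\tau$ in each coordinate of $V$.

Hence, for $i\le i_{*}$, the pair $(f_{i},y_{i-1})$ satisfies \eqref{eqn:f} and the pair $(f_{i},y_{i})$ satisfies \eqref{eqn:y}, both with error $((b-1)i_{*}+i)\tau\le\delta$. When the procedure stops, these pairs coincide. Lemma~\ref{lem:mult} applies to each pair $(f_{i},y_{i-1})$, and it applies to $(f_{0},y_{0})$ with the old set $Z$.

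For $z$ supported on $U$ we have $z^{T}Ag\le\norm{g}_{A}\norm{z}_{M_{0}}$. Since $\norm{A}\le3\Delta$, Lemma~\ref{lem:relax} gives
\[
s_{1}\le3\norm{g}_{A}\le3.3\sqrt{3\Delta|S|}\le6\sqrt{\Delta|S|}.
\]

Write $f_{i}^{2}-f_{i-1}^{2}=(f_{i}+f_{i-1})(f_{i}-f_{i-1})$. By Lemma~\ref{lem:mult}, this vector has $A$-norm at most $2.2s_{i}$. So the right-hand side in step 2(a) has $A^{-1}$-norm at most $2.2(\eps/\theta)s_{i}=0.055s_{i}$, and
\begin{equation}\label{eqn:dy}
\norm{y_{i}-y_{i-1}}_{A}\le0.11\,s_{i}.
\end{equation}

For each $u$ the function $y\mapsto\sqrt{\mu_{y}(u)}$ is a seminorm. Therefore
\[
|\mu_{i}-\mu_{i-1}|\le\sqrt{\mu_{y_{i}-y_{i-1}}}\,\big(\sqrt{\mu_{i}}+\sqrt{\mu_{i-1}}\big)
\]
coordinatewise. For $z$ supported on $U$, it follows that
\begin{align*}
\big|z^{T}\big((\mu_{i-1}-\mu_{i})f_{i}\big)\big|
&\le\norm{y_{i}-y_{i-1}}_{A}\big(\norm{f_{i}z}_{\mu_{i}}+\norm{f_{i}z}_{\mu_{i-1}}\big)\\
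&\le\norm{y_{i}-y_{i-1}}_{A}\big(1.1\norm{z}_{\mu_{i}}+1.1\norm{z}_{A}\big)\\
&\le2.2\norm{y_{i}-y_{i-1}}_{A}\norm{z}_{M_{i}}.
\end{align*}
The second line uses $f_{i}\le1.1$ for the first term and Lemma~\ref{lem:mult} for the second. With \eqref{eqn:dy}, the right-hand side in step 2(c) has $M_{i}^{-1}$-norm at most $0.242s_{i}$. Thus $s_{i+1}\le s_{i}/2$.

If round $i_{*}$ is reached, its step 2(a) makes at most
$2\Delta s_{i_{*}}^{2}/\tau^{2}\le288\Delta^{2}N4^{-i_{*}}/\tau^{2}<1$
steps of \Relax. So the procedure stops there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Lemmas~\ref{lem:accuracy} and~\ref{lem:contract} give (R.1) and (R.2), by induction on the batches.

To bound the time, evaluate \eqref{eqn:y} at a coordinate where $|y_{i}|$ is largest. With \eqref{eqn:rowsum}, this gives $\gamma\norm{y_{i}}_{\infty}\le4\Delta/\theta+\delta$. So all diagonal entries of $M_{i}$ are at most $\poly(\Delta/(\eps\gamma))$. The proof of Lemma~\ref{lem:contract} shows that the squared dual norms of all right-hand sides in one batch sum to $O(\Delta k)$. By Lemma~\ref{lem:relax}, the batch makes $k\cdot\poly(\Delta/(\eps\gamma\tau))$ coordinate steps in total. Each changed coordinate affects the next right-hand side, and the weights \eqref{eqn:weights}, only in its own neighborhood.
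\end{proof}

\section{Pruning Clusters}\label{sec:prune}

To absorb the term $\gamma\sum_{u\in U}x_{u}^{2}$ in (R.2), we need the inequality that defines a cluster to survive deletions. This is the purpose of expander pruning~\cite{NSW,SW}, for which Meierhans, Probst Gutenberg and Saranurak~\cite{MPS} obtained polylogarithmic worst-case bounds. We need only the following weaker statement. Its short proof uses a variant of the divisible sandpile~\cite{LP}.

\begin{lemma}[Pruning]\label{lem:prune}
Let a $\lambda$-cluster $Q$ undergo at most $B$ batches of edge deletions. A deterministic algorithm maintains a shrinking set $U$, initially all vertices, such that after each batch
\[
\min_{c}\sum_{u\in U}d_{u}(x_{u}-c)^{2}\le\Lambda\sum_{e\in Q\text{ undeleted}}(\nabla_{e}x)^{2}
\qquad\text{for all }x,
\]
where $\Lambda=O(\lambda^{-2}\log^{2}n)$. For a batch of $k$ deletions, both the time and the sum of $d_{u}$ over the vertices that leave $U$ are at most $k\cdot\poly(\log n/\lambda)$.
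\end{lemma}

\begin{proof}
Let $t_{0}=\lceil(2/\lambda)\ln(10n^{2})\rceil$ and $\zeta=1/(10Bt_{0})$. Let $L$ be the Laplacian of the original graph $Q$, and let $\mathrm{del}(u)$ count the deleted edges at $u$. Each vertex has a height $g_{u}\in[0,1]$, initially $0$, and a load $r_{u}=\mathrm{del}(u)-(Lg)(u)$. In batch $b$, while some $u$ has $g_{u}<1$ and $r_{u}>2b\zeta d_{u}$, we raise $g_{u}$ by $\zeta$. We let $U=\{u:g_{u}=0\}$.

Raising $u$ moves at most $\zeta d_{u}$ of its load to its neighbors. A vertex raised in batch $b$ had load at most $(2b-2)\zeta d_{u}$ before the batch, and has load at least $(2b-1)\zeta d_{u}$ after it. No other vertex loses load, and the total load grows by $2k$. So the sum of $d_{u}$ over the raised vertices is at most $2k/\zeta$. Each is raised at most $1/\zeta$ times, so the time is $O(k/\zeta^{2})$.

Consider the random walk on the original graph that crosses each edge at $u$ with probability $1/(2d_{u})$ and otherwise stays at $u$. Its stationary distribution $\pi$ is proportional to $d$, and its non-trivial eigenvalues lie in $[0,1-\lambda/2]$. After $t_{0}$ steps from any start, it is at $v$ with probability at least $0.9\pi_{v}$.

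Let $q_{t}(u)$ be the probability that the walk from $u$ crosses a deleted edge within $t$ steps. We claim that $q_{t}(u)\le g_{u}+tB\zeta$. This is clear if $t=0$ or $g_{u}=1$. Otherwise, induction on $t$ gives
\[
q_{t}(u)\le\frac{\mathrm{del}(u)}{2d_{u}}+g_{u}-\frac{(Lg)(u)}{2d_{u}}+(t-1)B\zeta
=g_{u}+\frac{r_{u}}{2d_{u}}+(t-1)B\zeta\le g_{u}+tB\zeta.
\]
In particular, $q_{t_{0}}\le0.1$ on $U$.

Let $c$ be a median of $x$ under $\pi$, and let $u\in U$. With probability at least $0.45-0.1>1/3$, the walk of length $t_{0}$ from $u$ avoids all deleted edges and ends at a vertex $v$ with $(x_{u}-c)(x_{v}-c)\le0$. In that event, $(x_{u}-c)^{2}$ is at most $t_{0}$ times the sum of $(\nabla_{e}x)^{2}$ over the steps that cross undeleted edges. Take expectations, multiply by $d_{u}$, and sum over $u\in U$. By stationarity, each of the $t_{0}$ steps contributes at most $\sum_{e\text{ undeleted}}(\nabla_{e}x)^{2}$. This proves the lemma with $\Lambda=3t_{0}^{2}$.
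\end{proof}

\section{Sparsifying Graphs of Nearly-Linear Size}\label{sec:sparse}

\begin{theorem}[Sparse Graphs]\label{thm:sparse}
Let $K$ be a positive integer. Let a simple $n$-vertex graph $G$ with weights in $[1,W]$ start empty and undergo at most $B$ batches, with at most $Kn$ edges after each. With high probability, one can maintain an $\eps$-sparsifier of $G$ with $O(n/\eps^{2})$ edges, spending time $k\cdot\poly(K\log(nW)/\eps)$ on a batch of size $k$.
\end{theorem}

We assume $\eps<1/400$ and prove accuracy $400\eps$; rescaling $\eps$ then gives the theorem.

To use \Repair, we must cut $G$ into clusters with low degrees and comparable weights. These clusters may have only $O(n)$ vertices in total. Following Bencz\'ur and Karger~\cite{BK} and Spielman and Teng~\cite{ST}, we contract heavy edges when we treat light ones. We contract only small groups, so that a deletion affects few edges.

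\subsection{Grouping the Ends of Edges}

Set
\[
J=\lceil\log W\rceil+1,\qquad\sigma=\frac{\eps^{2}}{8K^{2}J},\qquad R=\frac K\sigma.
\]
An edge $e$ has \emph{class} $j(e)=j$ if $R^{j-1}<w_{e}\le R^{j}$. There are at most $J$ classes.

\algbox{
$\Build(G)$
\begin{enumerate}
\item Find a maximum-weight spanning forest $T$. Let $T_{j}$ be its spanning subforest of edges of class at least $j$.
\item For each class $j$ and each tree of $T_{j+2}$, list the ends of class-$j$ edges that lie in this tree, in the order in which an Euler tour first visits them. Cut the list into consecutive \emph{groups} of $K$ ends, the last possibly smaller. Let $T(g)$ be the set of edges that the tour traverses between the first and last ends of group $g$.
\item View each edge as joining the groups of its two ends. Call a group $g$ of class $j$ \emph{loose} if $R^{j}\sum_{t\in T(g)}1/w_{t}>\sigma$. Put all edges that meet loose groups into $H$ with their own weights.
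\item Give weight $0$ to every remaining \emph{loop}, that is, every remaining edge with both ends in one group.
\item The other edges form a multigraph on the groups. Apply Theorem~\ref{thm:decomp} with $\eta=1/(2K^{2})$ to its underlying simple graph. Put the edges between clusters into $H$ with their own weights.
\item Apply Theorem~\ref{thm:static} to the disjoint union of the weighted multigraphs on the clusters with at least two groups. Put the result into $H$.
\item On each of these clusters, start the algorithm of Lemma~\ref{lem:prune}. Also start that of Theorem~\ref{thm:repair}, with $\Delta=K$, $\gamma=1/(\Lambda R)$, and all weights divided by $R^{j}$, where $j$ is the class of the cluster.
\end{enumerate}
}

Clusters are connected, so all edges of a cluster have the same class. A sparsifier of a disjoint union restricts to a sparsifier of each part, as step 7 requires.

\begin{lemma}[\Build]\label{lem:build}
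With high probability, \Build\ takes time $n\cdot\poly(K\log(nW)/\eps)$ and puts $O(n/\eps^{2})$ edges into $H$.
\end{lemma}

\begin{proof}
The time bound is immediate from Theorems~\ref{thm:static} and~\ref{thm:decomp}.

For each class, an edge of $T$ lies in at most two of the sets $T(g)$. Hence the sum of $R^{j}\sum_{t\in T(g)}1/w_{t}$ over all groups of all classes is at most
\[
2\sum_{t\in T}\ \sum_{j\le j(t)-2}R^{j}/w_{t}\le4n/R.
\]
So there are at most $4n/(R\sigma)=4n/K$ loose groups, and step 3 keeps at most $4n$ edges. Two groups share at most $K$ edges, so step 5 keeps at most $K\cdot\eta Kn\le n$.

It remains to show that the graph in step 6 has $O(n)$ vertices. A tree with $s>K$ ends has at most $2s/K$ groups. Such trees contribute at most $4n$ groups over all classes. Now suppose that a tree of $T_{j+2}$ has a single group of class $j$, and that this group meets an edge that is not a loop. That edge leaves the tree. As $T$ has maximum weight, the tree then meets an edge of $T$ of class $j$ or $j+1$. Each edge of $T$ accounts for at most two such trees in each of two classes. This gives at most $4n$ more groups.
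\end{proof}

\subsection{Processing a Small Batch}

A group $g$ is \emph{intact} while no edge of $T(g)$ has been deleted. A loop from step 4, or an edge of a cluster from step 6, is \emph{valid} while it is undeleted and its groups are intact. No other edge is valid. Every edge of the current graph that is not valid will have its own weight in $H$.

\algbox{
$\Update$, applied to a batch of deletions and insertions.
\begin{enumerate}
\item Find the edges that cease to be valid. Give the undeleted ones their own weights in $H$.
\item In each affected cluster, pass these edges to Lemma~\ref{lem:prune} as one batch. An edge of the underlying simple graph is deleted as soon as one of its parallel copies is invalid.
\item In each affected cluster, call \Repair\ once, adding to $Z$ the groups that meet invalid edges of the cluster and the groups that were pruned. Copy the changed weights of valid edges into $H$, multiplied by $R^{j}$.
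\item Remove the deleted edges from $H$, and add the inserted edges with their own weights.
\end{enumerate}
}

\begin{lemma}[\Update]\label{lem:update}
After a successful \Build\ and at most $B$ calls to \Update, $H$ is a $400\eps$-sparsifier of the current graph $G$. A call with a batch of size $k$ takes time $k\cdot\poly(K\log(nW)/\eps)$.
\end{lemma}

\begin{proof}
A deleted edge lies in at most $2J$ sets $T(g)$, so it invalidates at most $2JK+1$ edges. The time bound follows from Lemma~\ref{lem:prune} and Theorem~\ref{thm:repair}.

Fix $x$, and let $\cE=x^{T}L_{G}x$. Let $c_{e}$ be the weight of $e$ in $H$ minus $w_{e}$. It vanishes unless $e$ is valid, and all sums over $e$ below are over valid edges. By (R.1),
\begin{equation}\label{eqn:c}
c_{e}\ge-w_{e}\qquad\text{and}\qquad|c_{e}|\le2KR^{j(e)}.
\end{equation}
For each group $g$, let $\hat x_{g}$ be the value of $x$ at the first end in $g$. Write $a_{e}=\nabla_{e}x$ and $\hat a_{e}=\nabla_{e}\hat x$.

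If $g$ is intact, not loose and of class $j$, then Cauchy--Schwarz along a path in $T(g)$ shows that every end $u$ in $g$ satisfies
\[
R^{j}(x_{u}-\hat x_{g})^{2}\le\sigma\sum_{t\in T(g)}w_{t}(\nabla_{t}x)^{2}.
\]
A group has at most $K$ ends, and an edge lies in at most $2J$ sets $T(g)$. Hence
\begin{equation}\label{eqn:move}
\sum_{e}R^{j(e)}(a_{e}-\hat a_{e})^{2}\le4KJ\sigma\,\cE=\frac{\eps^{2}}{2K}\,\cE.
\end{equation}
In particular, $\sum_{e}w_{e}\hat a_{e}^{2}\le3\cE$.

Consider a cluster $C$ of class $j$. Its invalid edges meet $Z$, so they appear on neither side of (R.2). Its groups outside $Z$ have not been pruned. Apply (R.2) to $\hat x$ minus the constant provided by Lemma~\ref{lem:prune}. Since $R^{j}\gamma\Lambda=R^{j-1}<w_{e}$ for all $e$ in $C$,
\[
\Big|\sum_{e\in C}c_{e}\hat a_{e}^{2}\Big|
\le60\eps\sum_{e\in C}(w_{e}+R^{j}\gamma\Lambda)\,\hat a_{e}^{2}
\le120\eps\sum_{e\in C}w_{e}\hat a_{e}^{2}.
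\]
Loops have $\hat a_{e}=0$. Summing over the clusters gives $|\sum_{e}c_{e}\hat a_{e}^{2}|\le360\eps\,\cE$.

By \eqref{eqn:c}, $|c_{e}|\le c_{e}+2w_{e}$, and so $\sum_{e}|c_{e}|\hat a_{e}^{2}\le9\cE$. By \eqref{eqn:c} and \eqref{eqn:move}, $\sum_{e}|c_{e}|(a_{e}-\hat a_{e})^{2}\le\eps^{2}\cE$. Expand $a_{e}^{2}=\hat a_{e}^{2}+2\hat a_{e}(a_{e}-\hat a_{e})+(a_{e}-\hat a_{e})^{2}$ and apply Cauchy--Schwarz to the middle term. We obtain
\[
|x^{T}(L_{H}-L_{G})x|=\Big|\sum_{e}c_{e}a_{e}^{2}\Big|\le(360\eps+6\eps+\eps^{2})\,\cE\le400\eps\,\cE.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
The structure for the empty graph has no groups and needs no work. Let $kP_{0}$ be the time bound of Lemma~\ref{lem:update}. If a batch has size $k\le n/(BP_{0})$, we call \Update, which adds at most $kP_{0}\le n/B$ edges to $H$. Otherwise we call \Build\ on the new graph. This is within the time bound, because then $n<BP_{0}k$. At all times, $H$ has at most $n$ more edges than it had after the last \Build.
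\end{proof}

\section{Sampling Dense Graphs}\label{sec:dense}

We now remove the assumption that $G$ is sparse.

\begin{theorem}[Batches]\label{thm:batch}
Let a simple $n$-vertex graph with weights in $[1,W]$ start empty and undergo at most $B$ batches. With high probability, one can maintain an $\eps$-sparsifier with $O(n/\eps^{2})$ edges so that a batch of size $k$ is processed, and the changes are listed, in time $k\cP$.
\end{theorem}

It suffices to maintain a sparsifier with $n\cP$ edges, so logarithmic losses are harmless here. Sampling inside expanders is the method of~\cite{ST}, and resampling at vertices against an adaptive adversary goes back to~\cite{BBP}. An amortized result of this kind is in~\cite{ASR}. We give a proof because we need a time bound for each batch.

\begin{lemma}[\Resample]\label{lem:resample}
Let $\beta\in(0,1)$. Let $Q$ be a simple graph with at most $16n$ vertices, degrees at most $D$ and weights in $[1,2]$. Let it undergo at most $B$ batches of edge removals. With high probability, one can maintain a reweighted subgraph $H$ of $Q$, with weights in $[1,2D]$ and degrees at most $\poly(\log n/\beta)$, such that $\norm{L_{H}-L_{Q}}\le\beta D$. Preprocessing takes time $\poly(\log n/\beta)$ per edge, and a batch takes time $\poly(\log n/\beta)$ per removed edge.
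\end{lemma}

\begin{proof}
Set $r=1+B(\lceil\log16n\rceil+1)$ and $\alpha=\beta/(3r^{2})$. Let $\Upsilon$ be a large constant times $\alpha^{-2}\log n$. If $D\le\Upsilon$, take $H=Q$. Otherwise let $p=\Upsilon/D$, and use the following routine.

\algbox{
$S'=\Resample(S)$
\begin{enumerate}
\item Remove from $H$ all edges that meet $S$.
\item Put each current edge $e$ of $Q$ that meets $S$ into $H$ independently with probability $p$, with weight $w_{e}/p$.
\item Return the set $S'$ of vertices outside $S$ whose weighted degree in $H$ changed by more than $2r\alpha D$ during this call.
\end{enumerate}
}

We begin with one call on all vertices. In each batch, we call \Resample\ on the set of ends of the removed edges, then on the set it returns, and so on until the set is empty.

Let $F$ be the weighted adjacency matrix of the edges chosen in step 2, minus its expectation. By \eqref{eqn:bernstein} with $b=2/p$ and $v=4D/p$, we have $\norm{F}\le\alpha D$ with high probability. By the scalar version, with high probability every row sum of $F$ has absolute value at most $\alpha D$, and every vertex gains at most $2\Upsilon$ edges. Assume that these events hold in all calls.

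Let $M$ be the adjacency matrix of $H$ minus that of $Q$ at the end of the previous call. Every edge removed since then has both ends in $S$. So the new difference is obtained by zeroing the rows and columns of $M$ in $S$ and adding $F$. By induction, this difference has norm at most $i\alpha D$ after $i$ calls.

The degree of a vertex $u\notin S$ changes by $((F-M)\mathbf{1}_{S})(u)$. In each of the first $r$ calls, $(F-M)\mathbf{1}_{S}$ has Euclidean norm at most $r\alpha D\sqrt{|S|}$, and so $|S'|\le|S|/4$. It follows that there are at most $r$ calls in all, and that the degrees of $H$ are at most $2r\Upsilon$.

Consider a vertex at the end of a batch. Its degree error was at most $\alpha D$ when it was last in $S$. It has changed by at most $2r\alpha D$ in each later call, since otherwise the vertex would have been resampled again. So the degree errors are at most $2r^{2}\alpha D$, and $\norm{L_{H}-L_{Q}}\le3r^{2}\alpha D=\beta D$.

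To implement step 2, each $u\in S$ jumps through the array of its original edges by geometric random gaps. It ignores removed edges and edges to smaller members of $S$. With high probability it makes $O(\Upsilon)$ jumps, which gives the time bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
We first describe how to divide a set of edges into \emph{pieces}. Split the set according to the weight ranges $[2^{i},2^{i+1})$. For one part $F$, let $D=\lceil|F|/(4n)\rceil$. Repeatedly set aside the edges at any vertex of degree less than $D$. This sets aside at most $|F|/4$ edges. Apply Theorem~\ref{thm:decomp} with $\eta=1/4$ to the rest. The clusters that contain edges become pieces, and they have $d_{u}\ge D$. At most half of $F$ is left over, and we repeat on it, for $O(\log n)$ rounds in all.

On each piece we run Lemma~\ref{lem:prune}. We also split each vertex $u$ of the piece into at most $2d_{u}/D$ copies of degree at most $D$. We run Lemma~\ref{lem:resample} on the split graph, with weights divided by $2^{i}$ and with $\beta=\eps/(6B\Lambda)$. The pieces from one round have at most $4|F|/D\le16n$ copies in total.

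An edge of a piece is \emph{live} there while it is undeleted and neither end has been pruned. To process a batch, we report each deletion to Lemma~\ref{lem:prune} in every piece that contains the edge. We remove the edges that cease to be live from the split graphs. We then form new pieces from the undeleted edges among these, together with the inserted edges.

Every current edge is live in exactly one piece, and it belongs to at most $B$ pieces. So a batch of size $k$ takes time $k\cP$. Let $G'$ be the union of the sampled graphs, with the copies of each vertex identified. It has $n\cP$ edges and weights in $[1,2nW]$, and a batch changes at most $k\cP$ of its edges.

Fix $x$ and a piece, and let $c$ be the constant from Lemma~\ref{lem:prune}. Copies of pruned vertices are isolated in the split graph. So the piece contributes to $|x^{T}(L_{G'}-L_{G})x|$ at most
\[
2^{i}\beta D\sum_{u\in U}\frac{2d_{u}}{D}(x_{u}-c)^{2}\le2\beta\Lambda\sum_{e}w_{e}(\nabla_{e}x)^{2},
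\]
where the last sum is over the undeleted edges of the piece. The total over all pieces is at most $2\beta\Lambda B\,x^{T}L_{G}x$. Thus $G'$ is an $(\eps/3)$-sparsifier of $G$.

Finally, we pass the changes that each batch makes to $G'$, as one batch, to Theorem~\ref{thm:sparse} with accuracy $\eps/3$ and $K=\cP$.
\end{proof}

\section{From Batches to Single Updates}\label{sec:single}

Rebuilding in the background at geometric time scales is a standard way to obtain worst-case bounds~\cite{OvL,NSW}. By itself, it would occasionally replace a large part of the output at once. We avoid this by averaging several staggered schedules that share most of their edges.

Run Theorem~\ref{thm:batch} with accuracy $\eps/2$. Keep its memory in a binary trie with path copying~\cite{DSST}. At a logarithmic cost per operation, we can then apply a batch to any earlier state without destroying that state. We store $G$ in the same way, together with a log of the updates. Let $P=\cP$ be such that a batch of size $k$ costs at most $kP$.

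Let $q$ be the least odd integer above $10B/\eps$. If $n<2qP$, we can afford to run Theorem~\ref{thm:static} after every update. Otherwise, let $\ell\ge1$ be the largest integer with $2^{\ell}\le n/(qP)$. Let $G_{t}$ be the graph after $t$ updates, taken to be empty for $t\le0$.

\subsection{The Schedule}

A \emph{version} is a state of the batch algorithm. It has a \emph{date} $t$, and its input graph is $G_{t}$. Versions are labeled $(j,i)$, with a level $0\le j<B$ and an integer $i$.
\begin{itemize}
\item At levels $j\ge\ell$ there is one \emph{shared} version $(j,i)$, with date $i2^{j}$.
\item At levels $j<\ell$ there is one version $(j,i)$ on each \emph{track} $a\in\{0,\dots,q-1\}$. Its date is $i2^{j}+s_{a}$, where $s_{a}=\lfloor a2^{\ell}/q\rfloor$.
\end{itemize}

Versions with date at most $0$ are the initial empty state. Any other version at level $B-1$ is made from the empty state by inserting all edges of its graph, of which there are at most $n^{2}\le2^{B-1}$. At lower levels, the \emph{parent} of $(j,i)$ is $(j+1,\lfloor i/2\rfloor-1)$, taken on the same track if it is not shared. The version is made from its parent by one batch, the net effect of the updates between their dates. There are at most $5\cdot2^{j}$ such updates.

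We spread the work on a version of level $j$ evenly over the $2^{j}$ updates that begin at its date. Its parent is finished before that date. All of this costs $\cP$ per update.

Each version results from at most $B$ batches, and its last batch is fixed before its random choices are made. There are polynomially many versions. So with high probability all of them meet the guarantees of Theorem~\ref{thm:batch}, and we assume this from now on.

The version $(0,t-s_{a})$ of track $a$ is completed during update $t$. It holds an $(\eps/2)$-sparsifier $H_{t}^{a}$ of $G_{t}$. By induction on $j$, its ancestor at level $j\le\ell$ is
\begin{equation}\label{eqn:ancestor}
\big(j,\ \lfloor(t-s_{a}+2)/2^{j}\rfloor-2\big).
\end{equation}

\begin{lemma}\label{lem:union}
The union of $H_{t}^{0},\dots,H_{t}^{q-1}$ has $O(n/\eps^{2})$ edges.
\end{lemma}

\begin{proof}
By \eqref{eqn:ancestor}, the tracks have at most two distinct ancestors at level $\ell$. Each $H_{t}^{a}$ differs from the sparsifier of its ancestor at that level in at most $\sum_{j<\ell}5\cdot2^{j}P\le5n/q$ edges.
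\end{proof}

\subsection{Hiding the Large Changes}

Track $a$ has a \emph{switch} at level $j\le\ell$ and time $t$ if the ancestor \eqref{eqn:ancestor} differs between times $t-1$ and $t$. This happens exactly when $t\equiv s_{a}-2\pmod{2^{j}}$. The old and new ancestors are both finished by update $t-2^{j}+1$.

The \emph{list} of a version below level $\ell$ consists of the edges whose weight in the sparsifier was changed by its last batch. The list of a version at level $\ell$ consists of all edges of its sparsifier. Since $n<2^{\ell+1}qP$, every list at level $j\le\ell$ has length at most $2^{j}\cP$. If an edge has different weights in $H_{t-1}^{a}$ and $H_{t}^{a}$, then it is on the list of the old or new ancestor in some switch of track $a$ at time $t$.

Let $\omega_{j}=\lfloor2^{j}/q\rfloor\le2^{j}-1$. For a switch of track $a$ at level $j$ and time $t$, we put a \emph{mark} for track $a$ on each edge of the two lists. We do this at an even pace during updates $t-\omega_{j},\dots,t$. We remove these marks at an even pace during updates $t,\dots,t+\omega_{j}$. An edge may carry several marks. Within one update we first work on the versions, then add marks, then move every track to its new level-$0$ version, and then remove marks. The output is
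\[
H_{t}=\frac1q\sum_{a=0}^{q-1}\big(H_{t}^{a}\text{ without the edges marked for track }a\big).
\]

\begin{lemma}\label{lem:marks}
At the end of any update, at most $5B$ tracks have marks.
\end{lemma}

\begin{proof}
Fix a level $j\le\ell$. Marks from this level outlast an update only if $\omega_{j}\ge1$, that is, if $2^{j}/q\ge1$. If track $a$ has such a mark after update $t$, then $s_{a}$ is within $2^{j}/q$ of $t+2$ modulo $2^{j}$. So $a2^{\ell}/q$ is within $2\cdot2^{j}/q$ of $t+2$ modulo $2^{j}$. Because $q$ is odd, the numbers $a2^{\ell}/q$ run through the $q$ multiples of $2^{j}/q$ modulo $2^{j}$, once each. At most five of them are that close to $t+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $H_{t}^{a}$ is a reweighted subgraph of $G_{t}$, and so is $H_{t}$. By Lemma~\ref{lem:marks},
\[
(1-5B/q)(1-\eps/2)\,L_{G_{t}}\preceq L_{H_{t}}\preceq(1+\eps/2)\,L_{G_{t}}.
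\]
As $5B/q\le\eps/2$, this gives (M.1). Lemma~\ref{lem:union} gives (M.2).

An edge is marked for track $a$ at any moment when its weight on that track changes. So its weight in the output can change only in an update that adds or removes one of its marks. We then recompute that weight with $O(q)$ dictionary lookups. For each track and level, one update adds or removes at most $2^{j}\cP/(\omega_{j}+1)\le q\cP$ marks. Together with the work on the versions, this gives (M.3).
\end{proof}

\section{Final Remarks}

Theorem~\ref{thm:repair} is deterministic and assumes nothing about how the sparsifier was built. Randomness enters our algorithm only through the static sparsifier, the expander decomposition and the sampling of Section~\ref{sec:dense}. We do not know whether Theorem~\ref{thm:main} has a deterministic version.

The update time is polynomial in $1/\eps$ and $\log W$. The static time bound of~\cite{ST} has neither dependence, and it would be interesting to remove both here. Our constants are also far from those of~\cite{BSS}. We do not know whether maintaining a sparsifier must cost any constant factor in its size.

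\end{document}
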